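# From Interval Regret to Expected Instantaneous Regret: A Black-Box Approach with Two Copies and a Random Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing distribution shift can be asked for low total regret on every interval, or for low excess risk in each single round. We show that, in expectation, the second guarantee can be obtained from the first, for any learner, any bounded loss and any feedback model. Our meta-algorithm keeps two copies of the learner and hands each round to one of them according to a random *multi-resolution clock*. It stores no data.

Suppose the learner's regret on intervals of length $n$ is at most a concave function $\rho(n)$. Then the meta-algorithm's is at most $2\rho(n/2)$. In any fixed round $t\le T$ at which the distribution has been unchanged for an unknown number $r$ of rounds, its expected excess risk is at most $\rho(w)/w$, where $w=\Theta(r/\sqrt{\log T})$. The factor $\sqrt{\log T}$ is optimal among data-independent ways of dividing the rounds between any number of copies. In contrast, mixing restarted instances that train on consecutive rounds cannot give both guarantees, even with unlimited validation data. We also derive per-round guarantees for batched classification without hold-out data, for gradual drift in Hellinger distance, and for stochastic bandits.

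## 1 Introduction

Consider a classifier that is updated every day on a stream whose distribution occasionally changes. Its operator may care about the total error over any period. Someone who uses it today cares about today's error. A bound on the total offers this user little, since a learner with small regret may still perform very badly on particular days.

Baby et al. (2025a) make this distinction the basis of black-box adaptation. Strongly adaptive meta-algorithms such as SAOL (Daniely et al., 2015) control regret on every interval. The AWE algorithm of Baby et al. instead controls *instantaneous regret*, the excess risk in the current round. It maintains restarted instances of an online learner (OL) and selects among them using stored hold-out data. Its authors point out that instantaneous bounds imply cumulative ones, and they treat instantaneous control as the harder goal. They list the stored data as a drawback and leave limited feedback for future work.

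We ask whether the implication can be reversed. Can every learner with an interval guarantee be given a per-round guarantee without losing the interval guarantee? We study this question in Framework 1.

> **Framework 1: Online interaction with arbitrary feedback**
>
> For each round $t=1,\dots,T$:
> 1. Nature chooses a law $P_t$, possibly using everything that happened in earlier rounds.
> 2. The learner draws a decision using its current state.
> 3. An outcome $Z_t\sim P_t$ is drawn, independently of this decision given the past.
> 4. The learner receives feedback, which is any fixed function of the decision and $Z_t$, and updates its state.

For guarantees in expectation, the answer is yes. Our contributions are the following.

- **A general reduction (Theorem 1).** Two copies and a random clock turn interval regret $\rho$ into expected instantaneous regret $\rho(w)/w$ after $r$ stationary rounds, with $w=\Theta(r/\sqrt{\log T})$. Interval regret on arbitrary streams at most doubles. The same reduction applies to other time-averaged guarantees, such as coverage.

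- **The optimal clock (Theorem 2).** For regret $n^\beta$ with $0\le\beta<1$, a data-independent division of rounds among copies can achieve $w\asymp b_j2^j$ at all $r=2^j$ if and only if $\sum_j b_j^2<\infty$.

- **Adaptation without hold-out data (Theorem 3).** Suppose batches have size $N$, and the OL outputs hypotheses from the comparator class and has learning curve $\varepsilon$. After $r$ stationary rounds, we obtain expected instantaneous regret $2\varepsilon(\lceil r/8\rceil)+\tilde O(1/\sqrt{Nr}+1/r)$. If the OL has $O(\sqrt n)$ regret, the same algorithm is strongly adaptive.

- **Gradual drift and limited feedback (Theorem 4, Corollary 5).** For nonnegative scores, the guarantee tolerates drift that is fixed in advance and measured in Hellinger distance. On i.i.d. streams, any anytime expected regret bound $R(t)$ becomes a per-round bound $52R(t)/t$.

**Notes on key technical novelties.**

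**a) Randomizing the learner's time.** Online-to-batch conversion outputs a random past iterate, which can have linear regret on a changing stream. We always use the current iterate of a copy. What is random is the number of steps that copy has taken.

**b) Why restarts do not suffice.** For every $r$, there is an OL that makes at most two mistakes but defeats every mixture of its restarted instances. Such a mixture has either expected instantaneous regret at least $1/2$ after $r$ stationary rounds, or regret $\Omega(T/r)$ (Proposition 6). On the same OL, our method makes at most four mistakes and has expected instantaneous regret $O(\sqrt{\log T}/r)$.

**c) The term $1/r$.** The selection error of AWE has no such term. We show that any algorithm with expected instantaneous regret at most $1/(16r)$ after $r$ stationary rounds has regret $\Omega(T/r)$ on some stream, whatever the batch size (Proposition 7).

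## 2 Related Work

**Interval regret.** Hazan and Seshadhri (2009), Daniely et al. (2015) and Jun et al. (2017) obtain interval regret by mixing restarted learners. These results are cumulative, and their algorithms are valid inputs to our reduction.

**Risk at the current time.** Mazzetto and Upfal (2023) choose a training window by computing discrepancies, and Baby et al. (2025b) reduce this to one ERM call. Han et al. (2024) and Baby et al. (2025a) select among trained models on adaptive validation windows. These methods give high-probability bounds from stored, fully labelled data. They do not provide strongly adaptive regret on adversarial streams.

**Last iterates.** Online-to-batch conversions (Cesa-Bianchi et al., 2004; Cutkosky, 2019) bound the risk of averaged or selected iterates on i.i.d. data. Liu et al. (2024) design elimination algorithms with high-probability last-iterate guarantees for stationary bandits and MDPs. Zhan et al. (2025) analyze the last iterate of Tsallis-INF. Dividing rounds among copies is standard for delayed feedback (Weinberger and Ordentlich, 2002), and Fiegel et al. (2026) randomize between an old and a new instance to smooth a doubling trick in games. We know of no earlier black-box conversion from interval regret to per-round guarantees that preserves interval regret.

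**Unpredictable paths.** Our clock is inspired by the walks of Benjamini et al. (1998), whose future position is hard to guess, and by the multi-scale random drift of Häggström and Mossel (1998). That literature bounds the guessing probability after the *worst* history. For decreasing $b_j$, probability $O(1/(b_j2^j))$ at distance $2^j$ is possible exactly when $\sum_j b_j<\infty$ (Häggström and Mossel, 1998; Hoffman, 1998). We need a different property, insensitivity to a unit shift *on average* over histories, and its threshold is $\sum_j b_j^2<\infty$. Our lower bound uses the variance-increment argument of selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

## 3 Problem Setting

All spaces are standard Borel, all maps are measurable, and intervals consist of integers. Losses lie in $[0,1]$, and the loss of a mixture is the corresponding average. A learner's state includes its own step counter.

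A *score* is a bounded real function $c(S,P)$ of a state $S$ and an outcome law $P$. The main example is excess risk: the expected loss under $P$ of the decision made in state $S$, minus the infimum of the expected losses in a comparator class $\mathcal H$. We write $\mathrm{Err}(t)$ for this score in round $t$.

A learner has **interval regret $\rho$** if its expected regret over the next $n$ steps is at most $\rho(n)$, from every reachable state, against every strategy of Nature and every fixed $h\in\mathcal H$. A bound that holds surely on every interval of every sequence is a special case. Throughout, $\rho:[0,\infty)\to[0,\infty)$ is concave and nondecreasing.

Fix integers $1\le r<t$. The stream is **stationary on $[t-r,t]$** if Nature chooses one law $P$ at the start of round $t-r$ and uses it through round $t$. Earlier rounds may be adversarial, and $P$ may depend on them. The algorithm does not know $r$.

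Let $\bar c_n(S,P)$ be the expected score of a learner that starts in state $S$ and has then completed $n$ steps with i.i.d. outcomes from $P$.

**Definition (window bound).** A pair $A,B\ge0$ is a *window bound at $(t,r)$* if
$$
\sum_{n\in W}\bar c_n(S,P)\le A+B|W| \tag{1}
$$
for every interval $W$ of nonnegative integers in $[r/4-1,\,r]$, every state $S$ reachable in at most $t-r-1$ steps, and every law $P$ that Nature may use in round $t$.

**Batched classification.** This is the setting of Baby et al. (2025a). The outcome is a fully observed batch of $N$ i.i.d. labelled examples from a distribution $D_t$, and losses are averaged over the batch. The class $\mathcal H$ contains every hypothesis the OL can output, such as all networks of a given architecture.

A nonincreasing function $\varepsilon$ with values in $[0,1]$ is a *learning curve* if a fresh OL trained on $n$ i.i.d. batches from $D$ has expected excess risk at most $\varepsilon(n)$. We need this only for the distributions $D$ that Nature may use in the round under study.

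## 4 Algorithm

Suppose the distribution changed $r$ rounds ago. Interval regret limits how many of the learner's later steps can be bad, but it does not say which ones. If the learner's position in its own sequence of steps were uniform over a long window, its expected error would equal its average error over that window.

Discarding rounds would randomize this position, but nothing would control the loss on the discarded rounds. We give those rounds to a second copy. Every round is then covered by the guarantee of the copy that plays it.

It remains to choose the division. Fair coins spread a copy's position over only about $\sqrt r$ steps. A coin with a random bias spreads it over order $r$ steps, but the history before the change may reveal the bias. We therefore draw fresh biases at every resolution.

### 4.1 Multi-Resolution Clock (MRC)

A *block* is an interval $[k2^j,(k+1)2^j-1]$ with $j\ge0$ and $k\ge1$. Round $s$ belongs to $1+\lfloor\log_2s\rfloor$ blocks. Choose amplitudes $a_I\ge0$ with $\sum_{I\ni s}a_I^2\le1$ for every round $s$, and let
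$$
f(x)=\frac14+\frac1{2(1+e^{-x})}.
$$

> **Algorithm 1: MRC($M$).** Inputs: a learner $M$ and amplitudes $(a_I)$.
>
> Start two independent copies of $M$. Set $\Lambda_0=0$. In round $t$:
> 1. For each block $I$ starting at $t$, privately draw an independent $\xi_I\sim\mathcal N(0,1)$.
> 2. Set $\Phi_t=\sum_{I\ni t}a_I\xi_I$, $\ \lambda_t=f(\Phi_t)$ and $\Lambda_t=\Lambda_{t-1}+\lambda_t$.
> 3. Set $\sigma_t=1$ if $\lfloor\Lambda_t\rfloor>\lfloor\Lambda_{t-1}\rfloor$, and $\sigma_t=2$ otherwise.
> 4. Copy $\sigma_t$ plays the round and receives its feedback. The other copy does nothing.

Each round costs one step of $M$, and the clock stores $O(\log t)$ numbers. Define the *effective window*
$$
w(t,r)=\frac1{13}\max\{a_I|I|:\ I\text{ is a block contained in }[t-r,t-1]\}.
$$
Two choices of amplitudes will be used most often.

- **Uniform amplitudes:** $a_I=(1+\log_2T)^{-1/2}$. Any $r$ consecutive rounds contain a block longer than $r/4$, so
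$$
w(t,r)\ge w_r:=\frac{r}{52\sqrt{1+\log_2T}}.
$$
- **Prefix amplitudes:** $a_I=1$ for the blocks $[2^j,2^{j+1}-1]$, and $a_I=0$ otherwise. These need no horizon and give $w(t,t-1)\ge t/52$ for all $t\ge2$.

### 4.2 A Pool Without Validation (POOL)

An arbitrary OL need not have an interval guarantee. In batched classification we first place it in a pool, and then apply MRC to the whole pool. The pool uses known components: the lifetimes of Hazan and Seshadhri (2009), weight injection in the style of Herbster and Warmuth (1998), and second-order weights with several learning rates (Gaillard et al., 2014; Koolen and van Erven, 2015).

Let $2^{v(s)}$ be the largest power of two dividing $s$. Set
$$
m_T=\lceil\log_2T\rceil+2,\qquad \Gamma=\{2^{-2},2^{-3},\dots,2^{-m_T}\},\qquad L=\ln(8Tm_T^2).
$$

> **Algorithm 2: POOL.** Input: an OL. At its own step $n$:
> 1. Start a fresh instance, indexed by $n$, that lives for $16\cdot2^{v(n)}$ steps. Set $\omega_{n,\eta}=0$ for $\eta\in\Gamma$. Delete expired instances and their weights.
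> 2. Add $1$ to $\omega_{s,\eta}$ for every live instance $s$ and every $\eta\in\Gamma$.
> 3. Play the mixture that weights instance $s$ in proportion to $\sum_\eta\eta\,\omega_{s,\eta}$.
> 4. Let $g_n(s)$ be the batch loss of the mixture minus that of instance $s$. Multiply each $\omega_{s,\eta}$ by $1+\eta g_n(s)$.
> 5. Train all live instances on the batch, then discard it.

For each value of $v(s)$, at most eight instances are alive. A pool therefore holds at most $8(1+\log_2T)$ instances.

## 5 Theory

The results of this section are proved in Appendix B. Expectations are over the data, the learner and the clock. Let $C_t$ be the score, under $P_t$, of the copy that plays round $t$.

**Theorem 1 (from intervals to single rounds).** *Let $M$ be any learner in Framework 1.*

*(a) If $M$ has interval regret $\rho$, then MRC($M$) has expected regret at most $2\rho(n/2)$ on every interval of $n$ rounds. A sure bound remains sure. A bound assumed only for intervals starting at round 1 is inherited on those intervals.*

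*(b) Suppose the stream is stationary on $[t-r,t]$, and let $0<w\le w(t,r)$. If $(A,B)$ is a window bound for $M$ at $(t,r)$, then*
$$
\mathbb E\,C_t\le B+\frac Aw .
$$
*In particular, if $M$ has interval regret $\rho$, then*
$$
\mathbb E\,\mathrm{Err}(t)\le\frac{\rho(w)}{w}.
$$

**Remark.** With uniform amplitudes, interval regret $G\sqrt n$ gives $\mathbb E\,\mathrm{Err}(t)=O(G(\log T)^{1/4}/\sqrt r)$. Conversely, per-round bounds can be summed to bound the expected regret of a stationary stretch. No convexity, stability or access to the learner's internal state is used.

We next show that the logarithmic loss cannot be avoided by a better clock or by more copies. A *router* is a random sequence $\sigma_1,\sigma_2,\ldots$ of positive integers, drawn independently of the stream and the learner. Only copy $\sigma_t$ plays and learns in round $t$. Using a new index starts a fresh copy.

For $\beta\in[0,1)$, say that a router *achieves* the positive numbers $(b_j)_{0\le j<J}$ if
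$$
\mathbb E\,\mathrm{Err}(t)\le(b_j2^j)^{\beta-1}
$$
for every learning problem, every learner with interval regret $n^\beta$, every $j<J$, every $t\le T$, and every stream stationary on $[t-2^j,t]$.

**Theorem 2 (the optimal clock).** *Let $T>2^J$ and $\kappa=2^{1/(1-\beta)}$.*

*(a) If $\sum_jb_j^2\le1$, then MRC with suitable amplitudes achieves $(b_j/26)_j$.*

*(b) If any router achieves $(b_j)_j$, then $\sum_jb_j^2\le88\kappa^2$.*

*Both statements also hold with $J=T=\infty$.*

In particular, a router that achieves an effective window $br$ at all dyadic $r$ must have $b=O(\kappa/\sqrt{\log T})$.

**Theorem 3 (batched classification).** *Run MRC(POOL) with uniform amplitudes and an OL whose outputs lie in $\mathcal H$.*

*(a) Suppose a fresh OL surely has regret at most $G\sqrt n$ on its first $n$ batches, for every $n$ and every sequence. Then the regret on every interval of $n$ rounds is surely at most $7(G+4\sqrt L)\sqrt n$.*

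*(b) Suppose the stream is stationary on $[t-r,t]$ and the OL has learning curve $\varepsilon$. Put $\varepsilon_r=\varepsilon(\lceil r/8\rceil)$. Then, with or without the assumption in (a),*
$$
\mathbb E\,\mathrm{Err}(t)\le\varepsilon_r+7\sqrt{\Big(\varepsilon_r+\frac1N\Big)\frac L{w_r}}+\frac{8L}{w_r}.
$$

**Remark.** The bound in (b) is at most
$$
2\varepsilon_r+O\Bigg(\sqrt{\frac{\log^{3/2}T}{Nr}}+\frac{\log^{3/2}T}{r}\Bigg).
$$
The gain from large batches, which AWE obtains by pooling hold-out sets, is thus available without them. The meta-algorithm makes $O(\log T)$ OL updates per round and needs none of $G$, $\varepsilon$ and $r$.

For gradual drift, define the Hellinger distance by $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 4 (gradual drift).** *Suppose scores lie in $[0,1]$ and the outcome laws $P_1,\dots,P_t$ are fixed in advance. Let $r=2^J<t$ and $\delta=\max_{t-r\le s<t}H(P_s,P_t)$. For $k\in\{1,2,4,\dots,r\}$, let $(A_k,B_k)$ be a window bound for $M$ at $(t,k)$, and put $e(k)=B_k+A_k/w_k$. Then MRC($M$) with uniform amplitudes satisfies*
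$$
\mathbb E\,C_t\le e(r)+\delta\Big(1+\sum_{j<J}2^{j/2}e(2^j)\Big).
$$

**Remark.** For interval regret $G\sqrt n$ with $G\ge1$, one may take $e(k)=G/\sqrt{w_k}$. The bound is then $\tilde O(G(r^{-1/2}+\delta))$, simultaneously for all dyadic $r<t$. If consecutive outcome laws are within Hellinger distance $\Delta\in(0,1]$, this gives $\tilde O(G\Delta^{1/3})$ for every $t>\Delta^{-2/3}$, without knowledge of $\Delta$.

**Corollary 5 (i.i.d. streams, any feedback).** *Suppose scores are nonnegative and outcomes are i.i.d. Suppose also that the expected total score of $M$ over its first $n$ steps is at most $R(n)$, for every $n$. Then MRC($M$) with prefix amplitudes satisfies $\mathbb E\,C_t\le52R(t)/t$ for every $t\ge2$.*

**Remark (bandits).** With $d$ arms, Tsallis-INF has anytime adversarial pseudo-regret $O(\sqrt{dn})$. On i.i.d. losses with a unique best arm and gaps $\Delta_i$, it has pseudo-regret $O(\sum_{i:\Delta_i>0}\log n/\Delta_i)$ for $n\ge2$ (Zimmert and Seldin, 2021). Two clocked copies keep the adversarial bound. In the i.i.d. case their expected gap in round $t$ is
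$$
O\Big(\frac{\log t}{t}\sum_{i:\Delta_i>0}\frac1{\Delta_i}\Big).
$$
For the unmodified algorithm, and without uniqueness, Zhan et al. (2025) prove $O(d^5\Delta_{\min}^{-8}\log^4(2d)/t)$ by a dedicated analysis. Corollary 5 applies equally to contextual bandits, partial monitoring and episodic reinforcement learning.

**Remark (coverage).** Theorem 1 allows signed scores. Adaptive conformal inference updates $\alpha_{n+1}=\alpha_n+\gamma(\alpha-\mathrm{miss}_n)$ and keeps $\alpha_n\in[-\gamma,1+\gamma]$ (Gibbs and Candès, 2021). By telescoping, $((1+2\gamma)/\gamma,\,0)$ is a window bound for the miscoverage probability minus $\alpha$, and also for its negative. On a stream stationary on $[t-r,t]$, two copies with uniform amplitudes therefore satisfy
$$
|\Pr(\text{miss in round }t)-\alpha|\le\frac{1+2\gamma}{\gamma\,w_r}.
$$

## 6 Conclusion and Future Work

Two copies and a random clock convert interval guarantees into expected per-round guarantees under any feedback model. The clock is optimal among data-independent routers. It remains open whether a wrapper that inspects or replays data can remove the factor $\sqrt{\log T}$, and whether such a wrapper can obtain comparable high-probability bounds while preserving interval regret.

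## Appendix A. Limitations and Further Discussion

Our per-round bounds hold in expectation, for each fixed $t$ and $r$. The clock makes a specified round unlikely to be bad, but bad rounds can still occur. The validation methods in Section 2 give high-probability bounds, which we do not prove.

Theorem 4 uses the Hellinger distance between whole outcomes. This is more restrictive than the discrepancy used by Mazzetto and Upfal (2023). If consecutive laws are only assumed to be within $\Delta$ in total variation, the theorem gives the rate $\Delta^{1/4}$ rather than $\Delta^{1/3}$.

Theorem 2(b) concerns data-independent routers. Proposition 6 concerns mixtures of hypotheses and does not cover the logit averaging that AWE also uses. We have not optimized constants or run experiments.

## Appendix B. Omitted Technical Details

### B.1 Two lemmas

The first lemma says that window bounds control every average whose weights vary slowly.

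**Lemma A.** *Let $p:\mathbb Z\to[0,\infty)$ be supported in a finite interval $U$. Suppose real numbers $(z_n)_{n\in U}$ satisfy $\sum_{n\in W}z_n\le A+B|W|$ for every interval $W\subseteq U$. Then*
$$
\sum_np(n)z_n\le B\sum_np(n)+\frac A2\sum_{n\in\mathbb Z}|p(n+1)-p(n)|.
$$

*Proof.* For $\theta>0$, let $m(\theta)$ be the number of maximal intervals in $U_\theta=\{n:p(n)>\theta\}$. Then
$$
\sum_{n\in U_\theta}z_n\le A\,m(\theta)+B|U_\theta|.
$$
Moreover, $2m(\theta)$ counts the integers $n$ for which exactly one of $p(n)$ and $p(n+1)$ exceeds $\theta$. Integrating over $\theta>0$ gives the claim. ∎

The second lemma shows that the clock produces such weights. Fix $(t,r)$ with $w(t,r)>0$. Let $I\subseteq[t-r,t-1]$ attain the maximum in the definition of $w(t,r)$. Let $\mathcal G$ be generated by all the clock's Gaussians except $\xi_I$. Let $K$ be the number of rounds in $[t-r,t-1]$ played by copy $\sigma_t$, and define
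$$
p_i(n)=\Pr(\sigma_t=i,\ K=n\mid\mathcal G),\qquad
\tau=\frac12\sum_{i=1}^2\sum_{n\in\mathbb Z}|p_i(n+1)-p_i(n)|.
$$

**Lemma B.** *The assignments $\sigma_1,\dots,\sigma_{t-r-1}$ are $\mathcal G$-measurable, $K\in[r/4-1,\,r]$ always, and $\mathbb E\,\tau\le1/w(t,r)$.*

*Proof.* The variable $\xi_I$ affects $\lambda_s$ only for $s\in I$. This gives the first claim, and shows that $\Lambda_{t-r-1}$ and $\lambda_t$ are $\mathcal G$-measurable.

Copy 1 plays $\lfloor\Lambda_{t-1}\rfloor-\lfloor\Lambda_{t-r-1}\rfloor$ rounds in $[t-r,t-1]$. This is within $1$ of $\sum_{s=t-r}^{t-1}\lambda_s$, which lies between $r/4$ and $3r/4$. Each copy thus plays at least $r/4-1$ of these rounds, giving the second claim.

*Reduction to a density.* Condition on $\mathcal G$ and write $a=a_I\in(0,1]$. Put
$$
Y=\Lambda_{t-1}-\lfloor\Lambda_{t-r-1}\rfloor=F(\xi_I),\qquad
F(x)=F_0+\sum_{s\in I}f(ax+\Psi_s),
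$$
where $F_0$ and $\Psi_s=\Phi_s-a\xi_I$ are $\mathcal G$-measurable. Since $F$ is smooth with $F'>0$, the variable $Y$ has a conditional density $q$.

Copy 1 plays $\lfloor Y\rfloor$ of the $r$ rounds, and copy 2 plays $r-\lfloor Y\rfloor$. Also, $\sigma_t=1$ exactly when the fractional part of $Y$ is at least $1-\lambda_t$. Hence
$$
p_1(n)=\int_{1-\lambda_t}^1q(n+u)\,du,\qquad
p_2(n)=\int_0^{1-\lambda_t}q(r-n+u)\,du.
$$
Writing $\|q\|_{\rm BV}$ for the total variation of the function $q$, we obtain
$$
2\tau\le\int_{\mathbb R}|q(y+1)-q(y)|\,dy\le\|q\|_{\rm BV}. \tag{2}
$$

*Variation of the density.* Direct differentiation gives
$$
\frac1{f'(x)}=4+4\cosh x,\qquad |f''(x)|\le f'(x).
$$
It follows that $|F''|\le aF'\le F'$.

Let $\varphi$ be the standard normal density. Then $q(F(x))=\varphi(x)/F'(x)$, and $q$ vanishes outside the range of $F$. Since $1/F'$ grows at most exponentially, $q$ tends to zero at both ends of that range. Therefore
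$$
\|q\|_{\rm BV}=\int\Big|\Big(\frac\varphi{F'}\Big)'\Big|\,dx
\le\int\varphi(x)\frac{|x|+1}{F'(x)}\,dx
=\mathbb E\Big[\frac{|\xi_I|+1}{F'(\xi_I)}\,\Big|\,\mathcal G\Big]. \tag{3}
$$

*Averaging over the other resolutions.* The arithmetic–harmonic mean inequality gives
$$
\frac1{F'(\xi_I)}=\frac1{a\sum_{s\in I}f'(\Phi_s)}
\le\frac1{a|I|^2}\sum_{s\in I}(4+4\cosh\Phi_s).
$$
Unconditionally, $\Phi_s$ is a centered Gaussian of variance at most $1$, so $\mathbb E\cosh^2\Phi_s\le(1+e^2)/2$. By Cauchy–Schwarz and Minkowski's inequality,
$$
\mathbb E\big[(|\xi_I|+1)(4+4\cosh\Phi_s)\big]\le2\Big(4+4\sqrt{(1+e^2)/2}\Big)<26.
$$
Combining this with (2) and (3) yields $\mathbb E\,\tau\le13/(a|I|)=1/w(t,r)$. ∎

### B.2 Proof of Theorem 1

**(a)** Condition on the whole clock. In a given interval of $n$ rounds, copy $i$ plays $n_i$ consecutive steps of its own, where $n_1+n_2=n$. From the viewpoint of either copy, the rest of the system is a strategy of Nature. Against any fixed $h$, the two regrets therefore add to at most
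$$
\rho(n_1)+\rho(n_2)\le2\rho(n/2).
$$
This holds surely or in expectation, according to the assumption on $M$. If the interval starts at round 1, each copy's steps start at its own step 1, which proves the last assertion.

**(b)** Let $\mathcal F$ be generated by the history before round $t-r$ and by Nature's choice $P$. It includes the states $S^1,S^2$ of the copies at the start of that round.

These variables are functions of $\sigma_1,\dots,\sigma_{t-r-1}$ and of randomness independent of the clock. By Lemma B, $\xi_I$ is independent of $(\mathcal G,\mathcal F)$. The conditional law of $(\sigma_t,K)$ given $(\mathcal G,\mathcal F)$ is thus still $(p_i(n))_{i,n}$.

Now condition on $\xi_I$ as well. All assignments are then fixed, and outcomes from round $t-r$ through round $t$ are i.i.d. with law $P$. The copy playing round $t$ has advanced from $S^{\sigma_t}$ by exactly $K$ such steps. Its conditional expected score is $\bar c_K(S^{\sigma_t},P)$.

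Average over $\xi_I$ and apply Lemma A to each copy:
$$
\mathbb E[C_t\mid\mathcal G,\mathcal F]
=\sum_{i=1}^2\sum_np_i(n)\,\bar c_n(S^i,P)
\le B+A\tau. \tag{4}
$$
Lemma B now gives $\mathbb E\,C_t\le B+A/w$.

Finally, suppose $M$ has interval regret $\rho$. Apply this bound from the random state reached at the start of a window $W$. Taking expectations and then the supremum over $h$ gives $\sum_{n\in W}\bar c_n(S,P)\le\rho(|W|)$ for the excess-risk score.

Let $x\mapsto A+Bx$ be a supporting line to $\rho$ at $w$. Monotonicity gives $B\ge0$, and $A\ge\rho(0)\ge0$. Thus $(A,B)$ is a window bound, and $B+A/w=\rho(w)/w$. ∎

### B.3 Proof of Theorem 2

**(a)** Put $b_j=0$ for $j\ge J$. Give blocks of length $1$ the amplitude $\max(b_0,b_1)$, and give blocks of length $2^i$, for $i\ge1$, the amplitude $b_{i+1}$. The squared amplitudes at any round sum to at most $1$.

For $j\ge1$, any $2^j$ consecutive rounds contain a block of length $2^{j-1}$. A single round is itself a block. Hence $w(t,2^j)\ge b_j2^j/26$ for all $j<J$, and Theorem 1(b) applies.

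**(b)** It suffices to treat finite $J$. The proof has two steps. A successful router must make the counts in adjacent intervals differ at every resolution, and the total squared difference available over all resolutions is bounded.

*Step 1: one pair of intervals.* Repeatedly halve $[1,2^J]$. Let $I^-,I^+$ be left and right siblings of length $2^j$, and let $t=\max I^++1$. Define the count vectors $X^\pm$ and their mean squared distance by
$$
X_i^\pm=|\{s\in I^\pm:\sigma_s=i\}|,\qquad d=\mathbb E\|X^+-X^-\|_2^2.
$$
Set $m=\lceil\sqrt{2d}\rceil$ and $\theta=(2m+1)^{\beta-1}$.

Consider binary classification with one example per round, covariates in $\{0,1,2\}$, and label always $1$. Let $\mathcal H$ contain all classifiers. Our learner counts the numbers $n_1,n_2$ of occurrences of covariates $1$ and $2$ that it has seen. It is always correct on covariates $0$ and $1$. On covariate $2$ it puts weight $\theta$ on the wrong label if both of the following hold, and is otherwise correct:

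- $|n_2-n_1|\le m$;
- it has incurred positive loss fewer than $2m+1$ times.

On any $n$ consecutive steps its loss is at most $\theta\min(n,2m+1)\le n^\beta$. It therefore has interval regret $n^\beta$.

Let the stream have covariate $0$ before $I^-$, covariate $1$ on $I^-$, and covariate $2$ afterwards. It is stationary on $[t-2^j,t]$. During the last phase, each copy's $n_1$ is fixed and its $n_2$ increases at every step. At most $2m+1$ of these steps satisfy the first condition, so the second condition holds whenever the first does.

In round $t$, copy $i$ has $n_1=X_i^-$ and $n_2=X_i^+$. Consequently $\mathrm{Err}(t)=\theta$ whenever $\|X^+-X^-\|_2\le m$, whichever copy plays. By Markov's inequality this event has probability at least $1/2$, and it is almost sure if $d=0$. The assumed guarantee gives
$$
\tfrac12(2m+1)^{\beta-1}\le(b_j2^j)^{\beta-1}.
$$
Thus $b_j2^j\le\kappa(2m+1)\le\kappa(2\sqrt{2d}+3)$. Squaring, and writing $\bar d_j$ for the average of $d$ over all sibling pairs of length $2^j$, we get
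$$
b_j^2\le\kappa^2\,\frac{16\bar d_j+18}{4^j}. \tag{5}
$$

*Step 2: summing over resolutions.* Let $\mathcal E_j$ be the average of $\mathbb E\|2^{-j}X\|_2^2$ over the intervals of length $2^j$ in the halving, where $X$ is the interval's count vector. Then $\mathcal E_0=1$ and $\mathcal E_J\ge0$. The parallelogram identity gives
$$
\mathcal E_j-\mathcal E_{j+1}=\frac{\bar d_j}{4\cdot4^j}.
$$
Therefore $\sum_{j<J}\bar d_j/4^j\le4$. Summing (5) yields $\sum_{j<J}b_j^2\le\kappa^2(64+24)=88\kappa^2$. ∎

### B.4 Proof of Theorem 3

We first analyze one copy of POOL. The choice of mixture implies $\sum_{s,\eta}\eta\,\omega_{s,\eta}\,g_n(s)=0$, so the multiplicative update preserves total weight. Weights stay nonnegative, and deletion cannot increase their sum. The total weight ever added is at most $8Tm_T^2=e^L$. Hence every weight is always at most $e^L$.

Let $W$ be an interval of steps within the life of instance $s$. Each $\omega_{s,\eta}$ is at least $1$ before its first multiplicative update in $W$, and later additions only increase it. Thus $\prod_{n\in W}(1+\eta g_n(s))\le e^L$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$,
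$$
\sum_{n\in W}g_n(s)\le\frac L\eta+\eta\sum_{n\in W}g_n(s)^2\qquad\text{for all }\eta\in\Gamma. \tag{6}
$$

**(a)** Put $\eta_*=\sqrt{L/|W|}$, which is at least $2^{-m_T}$. If $\eta_*<1/4$, choose $\eta\in\Gamma\cap(\eta_*/2,\eta_*]$ in (6) and use $|g_n(s)|\le1$. If $\eta_*\ge1/4$, then $|W|\le4\sqrt{L|W|}$. In both cases
$$
\sum_{n\in W}g_n(s)\le4\sqrt{L|W|}.
$$

Split an arbitrary interval of $n$ steps at the points $s_1,s_2,\ldots$, where $s_1$ is its first step and $s_{k+1}=s_k+2^{v(s_k)}$. The piece starting at $s_k$ is an initial part of the life of instance $s_k$. If its length is $n_k$, its regret is at most $(G+4\sqrt L)\sqrt{n_k}$.

Since $v(s_{k+1})>v(s_k)$, all pieces except possibly the last have distinct power-of-two lengths. Hence
$$
\sum_k\sqrt{n_k}\le\Big(1+\frac1{1-2^{-1/2}}\Big)\sqrt n\le4.5\sqrt n.
$$
Theorem 1(a) multiplies the resulting bound by $\sqrt2$, and $4.5\sqrt2<7$.

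**(b)** If $r<8$, then $8L/w_r>1$ and there is nothing to prove. Otherwise choose $i\ge0$ with $2^i\le r/8<2^{i+1}$.

Start POOL from any reachable state whose next step is $n_0\le t-r$, and give it i.i.d. batches from the current distribution. Let $s$ be the multiple of $2^i$ in $[n_0,n_0+2^i-1]$. Since $16\cdot2^i>r$, instance $s$ lives through step $n_0+r$. For every $n\in[r/4-1,\,r]$, at step $n_0+n$ it has trained on
$$
n_0+n-s\ge n-2^i+1\ge r/8
$$
batches, all from the current distribution.

Let $x_n$ and $y_n$ be the excess risks at that step of the mixture and of instance $s$. Both lie in $[0,1]$, because the OL's outputs lie in $\mathcal H$. Also $\mathbb E\,y_n\le\varepsilon_r$.

Given the past and the current hypotheses, $g_{n_0+n}(s)$ is an average of $N$ i.i.d. variables in $[-1,1]$ with mean $x_n-y_n$. Its conditional second moment is therefore at most
$$
(x_n-y_n)^2+\frac1N\le x_n+y_n+\frac1N.
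$$
For any interval $W\subseteq[r/4-1,\,r]$, apply (6) to the steps $n_0+W$ and take expectations:
$$
(1-\eta)\sum_{n\in W}\mathbb E\,x_n\le\frac L\eta+\Big((1+\eta)\varepsilon_r+\frac\eta N\Big)|W|.
$$
Put $\nu=\varepsilon_r+1/N\le2$. Since $\eta\le1/4$, the pair $(2L/\eta,\ \varepsilon_r+3\eta\nu)$ is a window bound. Theorem 1(b) gives
$$
\mathbb E\,\mathrm{Err}(t)\le\varepsilon_r+3\eta\nu+\frac{2L}{\eta w_r}\qquad\text{for every }\eta\in\Gamma.
$$

Now set $\eta_*=\sqrt{L/(\nu w_r)}$, which is at least $(2T)^{-1/2}\ge2^{-m_T}$.

- If $\eta_*<1/4$, choose $\eta\in\Gamma\cap(\eta_*/2,\eta_*]$. The last two terms sum to at most $7\sqrt{\nu L/w_r}$.
- If $\eta_*\ge1/4$, choose $\eta=1/4$. They sum to at most $3\sqrt{\nu L/w_r}+8L/w_r$. ∎

### B.5 Proof of Theorem 4

Let $Q_k$ be the expected score in round $t$ when $P_{t-k},\dots,P_{t-1}$ are all replaced by $P_t$. We want to bound $Q_0$, and Theorem 1(b) gives $Q_r\le e(r)$.

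Total variation distance is at most $H$, and $H^2$ is subadditive over products. Replacing $k$ of the laws in $[t-r,t-1]$ therefore changes the joint law of the outcomes by at most $\sqrt k\,\delta$ in total variation. In particular, $Q_0-Q_1\le\delta$.

Fix $k=2^j<r$. The experiments defining $Q_k$ and $Q_{2k}$ are both stationary on $[t-k,t]$. Use $\mathcal G$, $p_i$ and $\tau$ for the pair $(t,k)$. By (4), in both experiments the conditional expected score is the same function
$$
V=\sum_{i=1}^2\sum_np_i(n)\,\bar c_n(S^i,P_t)
$$
of $\mathcal G$ and of the states $(S^1,S^2)$ at the start of round $t-k$. Because scores are nonnegative,
$$
0\le V\le B_k+A_k\tau.
$$

Given $\mathcal G$, the upper bound and all assignments before round $t-k$ are fixed. The experiments differ only in the laws of the $k$ outcomes in $[t-2k,t-k-1]$. The two conditional laws of $(S^1,S^2)$ are thus within $\sqrt k\,\delta$ in total variation. It follows that
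$$
Q_k-Q_{2k}\le\sqrt k\,\delta\ \mathbb E[B_k+A_k\tau]\le\sqrt k\,\delta\,e(k).
$$
Summing over $k=1,2,4,\dots,r/2$ proves the theorem. ∎

### B.6 Proof of Corollary 5

Take $r=t-1$. Only the initial state occurs in (1), and each window involves only the first $t$ steps. By nonnegativity, $(R(t),0)$ is a window bound. Apply Theorem 1(b) with $w=t/52$. ∎

## Appendix C. Comparison to Daniely et al. (2015) and Baby et al. (2025a)

### C.1 Failure mode of restarted instances

A *restart wrapper* plays, in round $t$, a mixture of hypotheses. Each is the output of a fresh OL trained on some interval of earlier rounds, possibly empty. The weights may be any randomized function of all earlier rounds. This class includes SAOL, and it allows unlimited instances, snapshots and stored validation data.

**Proposition 6.** *For every $r\ge1$, there are a classification problem with $N=1$ and an OL that makes at most two mistakes on every sequence of that problem, such that every restart wrapper satisfies at least one of the following.*

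1. *$\mathbb E\,\mathrm{Err}(t)\ge1/2$ for some $t\le T$ and some stream stationary on $[t-r,t]$.*
2. *Its expected regret on some stream is at least $\frac12\lfloor(T-1)/(r+1)\rfloor$.*

*Proof.* Covariates are nonnegative integers, the label is always $1$, and $\mathcal H$ contains all binary classifiers. Let $h^*\equiv1$ and $h_k(x)=\mathbb 1\{x=k\}$.

After two mistakes, the OL outputs $h^*$ forever. Before that, it outputs $h_{k+1}$ if its last $r+1$ covariates were $k,0,\dots,0$ for some $k\ge1$, and it outputs $h_0$ otherwise.

Consider the covariate stream
$$
1,\underbrace{0,\dots,0}_r,\,2,\underbrace{0,\dots,0}_r,\,3,\dots
$$
in which $k\ge1$ appears in round $t_k=1+(k-1)(r+1)$. An instance started anywhere errs only on the first nonzero covariate it meets. No instance ever outputs $h^*$.

For $k\ge2$ with $t_k\le T$, let $\pi_k$ be the wrapper's expected weight on $h_k$ in round $t_k$. Its expected loss in that round is $1-\pi_k$. If every $\pi_k<1/2$, alternative 2 holds against $h^*$.

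Otherwise, choose $k$ with $\pi_k\ge1/2$ and replace the covariate in round $t_k$ by $0$. This does not change the weights in that round. The new stream is stationary on $[t_k-r,t_k]$, and $h_k$ errs on covariate $0$. Alternative 1 follows. ∎

### C.2 The cost of faster batch rates

**Proposition 7.** *Consider labels $\pm1$, a single covariate, the two constant classifiers, and any batch size $N$. Fix $r\ge1$. Suppose an algorithm satisfies $\mathbb E\,\mathrm{Err}(t)\le1/(16r)$ for every $t\le T$ and every stream stationary on $[t-r,t]$. Then its expected regret against some constant classifier is at least $\frac18\lfloor T/(r+1)\rfloor$ on some stream fixed in advance.*

*Proof.* Let $\mu_t$ be the mean label in round $t$, and let $x_t\in[-1,1]$ be the algorithm's expected prediction. Its expected loss is $(1-x_t\mu_t)/2$.

Divide time into groups of $r+1$ rounds. In each group, set $\mu_t=1/(4r)$ for the first $r$ rounds and $\mu_t=-1$ in the last. Set $\mu_t=0$ in any leftover rounds.

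Let $t$ be the last round of a group. Changing $\mu_t$ to $1/(4r)$ leaves $x_t$ unchanged and makes the stream stationary on $[t-r,t]$. The assumption then gives $(1-x_t)/(8r)\le1/(16r)$, so $x_t\ge1/2$.

On the original stream, each group therefore contributes at most $1/4-1/2=-1/4$ to $\sum_tx_t\mu_t$. The algorithm's expected total loss is at least $T/2+\frac18\lfloor T/(r+1)\rfloor$. One of the two constant classifiers has expected total loss at most $T/2$. ∎

For sufficiently large batches, an expected instantaneous bound $\tilde O(1/\sqrt{Nr})$ that is valid already at $r=1$ thus forces linear regret on some stream. More generally, an algorithm with worst-case regret $R\ge1$ must retain a term of order $1/r$ for all $r$ up to a constant multiple of $T/R$. Theorem 3 attains this term up to logarithmic factors.
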